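# An Exact Mahalanobis Margin Law for Task Confusion in Efficient Private Class-Incremental Learning: From Subexponential LWE to Polynomial Attenuation

Claude

*Autonomous unpublished manuscript*

## Abstract

Class-incremental learning (class-IL) must often work without stored examples, for reasons of privacy. For Gaussian features, a recent bound shows that task confusion (TC) decays exponentially in a Mahalanobis margin. We determine what the margin guarantees when Gaussianity is replaced by linear separability.

Fix $T$ tasks of $C$ classes, with $N=TC$. Suppose that features are bounded, that pairwise hyperplane margins and covariance eigenvalues are at least inverse-polynomial, and that classes from different tasks have Mahalanobis margin at least $\gamma$. Private joint training then reaches accuracy $1-o(1)$. We study polynomial-time learners that have full access to the current task and carry a differentially private checkpoint to the next. Assume that Learning with Errors (LWE) in dimension $\lambda$ is $2^{\lambda^\beta}$-hard for some $\beta>1/2$. Then the best worst-case accuracy of these learners is asymptotically

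$$\Phi\Big(\min\Big\{T-1,\ \frac{4(N-C)}{4+\gamma}\Big\}\Big),$$

where $\Phi$ interpolates $1/(1+A)$ linearly between integers $A$. Accuracy thus stays at $1/T$ up to $\gamma=4(C-1)$, and the error is $2(N-C)/(4+\gamma)$ once $\gamma\ge4(N-C-1)$. A one-pass head built from linear discriminant scores attains this value unconditionally. Under the assumption, no fixed number of passes with fresh data improves on it. The main tool shows that an efficient private summary of LWE samples remains useless to efficient algorithms even after the secret is disclosed.

## 1 Introduction

A class-IL learner must distinguish classes that it never sees together. Khademi Nori and Kim [2024] locate this difficulty in the off-diagonal blocks of a pairwise loss matrix. Their Infeasibility Theorem concerns learners that optimise only the diagonal blocks, and their Feasibility Theorem offers exact generative models as a remedy. Khademi Nori and Wang [2026a] add a rate: for Gaussian features with negligible within-task spread, prototype heads suffer TC of order at most $\exp(-\gamma/8)$.

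These results concern particular heads or distributions, and they leave a basic question open. Suppose a pretrained backbone is so good that jointly trained linear classifiers make no mistakes. Can *some* efficient learner match them incrementally without retaining its training examples? If none can, how much does the Mahalanobis margin recover?

**This paper.** We answer both questions in the worst case, under a subexponential LWE assumption. Weights can encode examples, so a ban on exemplars needs a mathematical meaning. We use differential privacy, imposed only on the checkpoint that leaves each stage. Within a stage the learner may store its data, run many epochs and train any network of polynomial size. The model covers private gradient descent, noisy prototypes and private generative replay [Farquhar and Gal, 2019].

For these learners, linear separability across tasks adds nothing to the worst-case guarantee that class means and covariances already provide.

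**Contributions and findings.** Throughout, $T$, $C$, $\gamma$ and the number of passes are fixed while the problem size grows. Every impossibility result uses Assumption 2.2.

1. We determine the exact minimax accuracy of efficient private class-IL on regular separable instances, for every $\gamma>0$ (Theorem 3.3).
2. We show that any fixed finite classification problem can be given extra coordinates that separate all cross-task pairs linearly, without lifting any efficient private learner above the original Bayes accuracy (Theorem 4.4).
3. We prove a late-key lemma for efficient private mechanisms (Lemma 4.2). It also rules out efficient private summaries for halfspace queries (Corollary 4.5).

**Related work.** Khademi Nori and Wang [2026b] analyse TC for regularised softmax heads. Chen et al. [2022] and Xu [2026] bound the *size* of a continual learner's memory, whereas our checkpoints may be larger than the data. Brown et al. [2021] prove that memorisation can be necessary even for joint training. On our instances it becomes necessary because training is both incremental and efficient.

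The closest lower bound for linear classifiers is that of Dagan and Feldman [2020], for non-interactive locally private learning. It is unconditional, but it restricts access to every example. We allow arbitrary efficient computation on the raw data of a task. Hardness of general private summaries is known through traitor tracing, with queries that run a decryption algorithm [Dwork et al., 2009; Kowalczyk et al., 2018]. For simple queries, Ullman and Vadhan [2011] prove hardness when the summary must be a synthetic dataset.

Several ingredients are borrowed:

- A key that arrives too late appears in masked parity [Kasiviswanathan et al., 2011]. Replacing one example at a time follows Cheu and Ullman [2021].
- The lossy mode follows Goldwasser et al. [2010]. Its proof adapts the extended-LWE reduction of Alperin-Sheriff and Peikert [2012].
- Polynomial lifts of LWE to halfspaces appear in Diakonikolas et al. [2022] and Tiegel [2023]. Combining rational tests by clearing denominators is due to Beigel et al. [1995].
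- Our head uses moment bounds in the spirit of Lanckriet et al. [2002], together with the quadratic inequality behind Dawson and Sankoff [1967].

## 2 Preliminaries

The $N=TC$ classes are partitioned into $T\ge2$ tasks of size $C$. A backbone induces a feature law $P_k$ on $\mathbb R^p$ for each class $k$, with mean $\mu_k$ and covariance $\Sigma_k$. *Accuracy* is the probability of predicting a uniformly random class from one fresh feature vector, without a task identifier. It includes the randomness of training. A pair of classes from different tasks is a *cross pair*.

One parameter $d\ge p$ measures problem size, and asymptotic notation refers to $d\to\infty$. *Efficient* means computable by randomised circuits of size $d^{O(1)}$. We write $\mathrm{negl}$ for a quantity $d^{-\omega(1)}$, and $\log$ for $\log_2$.

**Private learners.** A randomised map $\mathcal M$ is $(\varepsilon,\delta)$-*private* if

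$$\mathbb P[\mathcal M(X)\in F]\le e^{\varepsilon}\,\mathbb P[\mathcal M(X')\in F]+\delta$$

for all events $F$ and all datasets $X,X'$ that differ in the features of one example [Dwork and Roth, 2014].

**Definition 2.1 (Efficient private learner).** An *$r$-pass learner* follows a predetermined schedule of stages that visits each task at most $r$ times. At each stage it receives its previous checkpoint and $M$ fresh independent examples of each class of the current task. It outputs a new checkpoint, which is a bit string. Predictions are computed from the last checkpoint and the test input.

The learner is *efficient* if its stage maps and predictor are efficient; in particular, $M\le d^{O(1)}$. It is *private* if each stage map is $(\varepsilon,\delta)$-private in its examples, for every previous checkpoint, with

$$\varepsilon\le(\log d)^{3/2},\qquad M\delta\to0 .$$

**Hardness assumption.** We use the LWE problem of Regev [2009], with polynomial modulus and bounded noise.

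**Assumption 2.2 (Subexponential LWE).** There are a constant $\beta>1/2$, primes $q=q(\lambda)\le\lambda^{O(1)}$, and integer noise laws $\chi$ samplable in time $\lambda^{O(1)}$, with the following properties for all large $\lambda$. Put $n=\lceil4\lambda\log q\rceil$. Then $q\ge8n$, and $\chi$ is supported in $[-q/(8n),q/(8n)]$. No circuit of size $2^{\lambda^\beta}$ distinguishes

$$(B,\ Bs+e)\qquad\text{from}\qquad(B,\ u)$$

with advantage $2^{-\lambda^\beta}$. Here $B\in\mathbb Z_q^{n\times\lambda}$, $s\in\mathbb Z_q^\lambda$ and $u\in\mathbb Z_q^n$ are uniform, and $e\sim\chi^n$.

A standard choice is $q\approx\lambda^3$, with discrete Gaussian noise of width $\Theta(\sqrt\lambda)$ truncated at $\lambda^{3/2}$. The best known attacks on these parameters take time $2^{\Omega(\lambda)}$.

| Symbol | Meaning |
|---|---|
| $\gamma_{kl}$, $\gamma_{\rm cls}$ | Class-pair Mahalanobis margin and its minimum over cross pairs |
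| $A_\gamma$, $\Phi$ | Confusion load and accuracy profile (§3) |
| $U$, $O_z$, $\Lambda_B$ | Uniform, planted and lossy laws of a word (§4) |
| $E_z$ | Central event of the key $z$ (§4) |

## 3 Separable Representations and the Exact Infeasibility Theorem

**Definition 3.1 (Regular instance).** An instance is *$d$-regular* if:

1. features lie in the unit ball of $\mathbb R^p$, $p\le d$, and have rational coordinates of at most $d$ bits;
2. $\Sigma_k\succeq I/d$ for every class $k$;
3. for each $k\ne l$ there are a unit vector $w$ and a scalar $b$ with $\langle w,h\rangle+b\ge1/d$ on the support of $P_k$ and $\langle w,h\rangle+b\le-1/d$ on the support of $P_l$.

Conditions 1 and 2 correspond to the boundedness and non-degeneracy conditions of Khademi Nori and Wang [2026a]. Condition 3 takes the place of Gaussianity.

**Definition 3.2 (Cross-task Mahalanobis margin).** Set

$$\gamma_{kl}:=(\mu_k-\mu_l)^\top\Big(\frac{\Sigma_k+\Sigma_l}{2}\Big)^{-1}(\mu_k-\mu_l),\qquad\gamma_{\rm cls}:=\min_{\text{cross pairs}}\gamma_{kl}.$$

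This is the quantity that Khademi Nori and Wang bound through their task-centroid margin $\gamma_{\min}$ and spread condition (S′). For $C=1$ the two margins coincide and (S′) holds automatically.

**The accuracy profile.** For $A\ge0$, let $j=\lfloor A\rfloor+1$ and define

$$\Phi(A):=\frac{2j-A}{j(j+1)},\qquad A_\gamma:=\min\Big\{T-1,\ \frac{4(N-C)}{4+\gamma}\Big\}.\tag{1}$$

The function $\Phi$ is continuous and equals $1/(1+A)$ at integers. For a learner $\mathcal L$, let $\mathrm{Acc}_d(\mathcal L,\gamma)$ be the infimum of its accuracy over $d$-regular instances with $\gamma_{\rm cls}\ge\gamma$.

**Theorem 3.3 (Exact Infeasibility).** *Fix $T\ge2$, $C\ge1$, $r\ge1$ and $\gamma>0$.*

*(a) An efficient $(1,0)$-private learner that sees all classes in a single stage has accuracy $1-o(1)$, uniformly over $d$-regular instances.*

*(b) There is an efficient one-pass learner $\mathcal L^\star$ with $(1,0)$-private stages such that*
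$$\liminf_{d\to\infty}\mathrm{Acc}_d(\mathcal L^\star,\gamma)\ge\Phi(A_\gamma).$$

*(c) Under Assumption 2.2, every efficient private $r$-pass learner $\mathcal L$ satisfies*
$$\limsup_{d\to\infty}\mathrm{Acc}_d(\mathcal L,\gamma)\le\Phi(A_\gamma).$$

The proof is in Appendix A. The learner $\mathcal L^\star$ classifies within each task with vanishing error. Across tasks it uses only pairwise linear discriminant analysis (LDA) scores, computed from noisy class moments.

**Reading the law.** The minimax accuracy gap to joint training is $1-\Phi(A_\gamma)$. It equals $1-1/T$ exactly when $\gamma\le4(C-1)$. In that regime, guessing the task is optimal in the worst case. For $\gamma\ge4(N-C-1)$ the gap is

$$\frac{2(N-C)}{4+\gamma}.$$

With ten tasks of ten classes, the guaranteed accuracy is $10\%$ up to $\gamma=36$, and it reaches $50\%$ at $\gamma=356$. Exponential attenuation therefore needs a hypothesis on the shape of the classes, even when they are perfectly separable.

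**Remark 3.4 (Each restriction is needed).** Part (a) shows that privacy and efficiency alone cost nothing asymptotically. Without privacy, a learner can replay its examples and apply (a).

Efficiency is needed too. Blum et al. [2013] give a $(1,0)$-private mechanism that, with high probability, outputs a synthetic dataset preserving every query in a class of VC dimension $v$ on a finite domain $\mathcal X$ to error $\alpha$. It needs $\mathrm{poly}(v,\log|\mathcal X|,1/\alpha)$ examples and is not efficient in general. Apply it to each class with halfspace queries, and then minimise pairwise error on the synthetic data. This gives accuracy $1-o(1)$ in one pass.

## 4 Hardness Analysis

Our hard classes carry encrypted information about their separator, and each key can be learned only from the other class. Joint training unlocks the keys in turn. An incremental learner would have to preserve encrypted information until its key arrives.

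**Parameters.** Fix $c$ with $\max\{3/2,1/\beta\}<c<2$. Put $\lambda=\lceil(\log d)^c\rceil$, take $q,n,\chi$ from Assumption 2.2, and set

$$R=\lceil60\sqrt n\ln n\rceil,\qquad L=2r+1.$$

For large $d$ these choices give

$$2^{-\lambda^\beta}=\mathrm{negl},\qquad q^{\lambda+R}2^{1-n}\le2^{-n/2},\qquad e^{\varepsilon}2^{-n/4}=\mathrm{negl},\qquad e^{O(\sqrt n\log^3n)}=d^{o(1)}.\tag{2}$$

**Keys and words.** A *key* is an element of $\mathcal Z=\{z\in\{\pm1\}^n:z_1=1\}$. A *word* is a tuple $x=(x^1,\dots,x^R)\in(\mathbb Z_q^n)^R$. We use three laws on words, each with independent components.

- Under $U$, each $x^m$ is uniform.
- Under the *planted law* $O_z$, draw $e\sim\chi^n$ and take $x^m$ uniform subject to $\langle z,x^m\rangle\equiv\frac{q-1}2+\langle z,e\rangle\pmod q$.
- Under the *lossy law* $\Lambda_B$, take $x^m=Bs+e+(\frac{q-1}2,0,\dots,0)$, with fresh uniform $s$ and fresh $e\sim\chi^n$.

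**Lemma 4.1 (Lossy mode).** *Let $z$ be a uniform key, and let $B\in\mathbb Z_q^{n\times\lambda}$ be uniform subject to $z^\top B=0$. Under Assumption 2.2, an efficient algorithm given $(z,B)$ has advantage $\mathrm{negl}$ in distinguishing $d^{O(1)}$ independent words from $O_z$ from the same number of words from $\Lambda_B$.*

Many keys annihilate the same $B$, so lossy words leave $z$ largely undetermined. This leads to the central lemma.

**Lemma 4.2 (Late key).** *Consider an efficient experiment of the following form.*

1. *Draw side information $\mathsf{aux}$ and a template of $M'\le d^{O(1)}$ examples, each with at most one blank slot for a word. Independently draw a uniform key $z$.*
2. *Fill the blanks with independent words, either all from $O_z$ or all from $U$.*
3. *Compute a checkpoint $S$ from $\mathsf{aux}$ and the filled dataset. For every $\mathsf{aux}$, this map is $(\varepsilon,\delta)$-private in the dataset, with $\varepsilon\le(\log d)^{3/2}$.*
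4. *Compute a bit from $(S,\mathsf{aux},z)$.*

*Under Assumption 2.2, the probabilities of output $1$ under the two fillings differ by at most $M'\delta+\mathrm{negl}$.*

Step 4 receives the key. With the key, even one stored word would distinguish the two cases.

**Chains.** Represent $\mathbb Z_q$ by the integers of absolute value at most $(q-1)/2$. Using integer inner products, define the *central event*

$$E_z:=\{x:\ |\langle z,x^m\rangle|\le q/16\text{ for some }m\}.$$

Given keys $z^{(1)},\dots,z^{(L)}$, abbreviate $E_i=E_{z^{(i)}}$ and $O_i=O_{z^{(i)}}$. A *chain of role $y\in\{0,1\}$* is generated as follows.

1. Draw words $x_1,\dots,x_L$ independently from $U$. If $y=0$, condition on $x_1\in E_1$.
2. Let the *stopping index* $i^*$ be the least $i\in\{1,\dots,L\}$ with $i\equiv y\pmod2$ such that $i=L$ or $x_{i+1}\notin E_{i+1}$. If there is none, put $i^*=L+1$.
3. If $i^*\le L$, overwrite $x_{i^*}$ by a fresh word from $O_{i^*}$.

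**Lemma 4.3 (Chain geometry).** *For large $d$, every key satisfies $U(E_z)\ge1-1/n$. There is also an efficient map $\psi$ from chains to $[-1,1]^{p_0}$, independent of the keys, with $p_0=d^{o(1)}$ and rational coordinates of $d^{o(1)}$ bits. For every choice of keys, a hyperplane separates the $\psi$-images of the two roles with margin $d^{-o(1)}$.*

**Theorem 4.4 (Inaccessible separators).** *Suppose Assumption 2.2 holds. Fix $T,C,r$ and laws $Q_1,\dots,Q_N$ on a finite set, with Bayes accuracy $a^\star$. For large $d$ there are jointly random laws $G_1,\dots,G_N$ on $[-1,1]^{p_1}$, with $p_1=d^{o(1)}$ and rational coordinates of $d^{o(1)}$ bits, such that:*

1. *in every realisation, each cross pair $G_k,G_l$ is linearly separable with margin $d^{-o(1)}$;*
2. *every efficient private $r$-pass learner has accuracy at most $a^\star+o(1)$ on the classes $Q_k\otimes G_k$, on average over the realisation.*

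The proofs are in Appendix B. The same tools give a consequence outside class-IL.

**Corollary 4.5 (Halfspace summaries).** *Suppose Assumption 2.2 holds, and let $M\le d^{O(1)}$, $\varepsilon\le(\log d)^{3/2}$ and $M\delta\to0$. No efficient $(\varepsilon,\delta)$-private mechanism maps every dataset of $M$ points in dimension at most $d$ to a summary from which an efficient evaluator estimates the fraction of points in any given halfspace within $1/3$, with probability at least $2/3$.*

## 5 Limitations and Conclusion

**Limitations.** The lower bound is conditional, asymptotic and worst-case. Its instances depend on the partition into tasks, though not on the order of the tasks. We do not claim that features of existing backbones resemble them. Separability is pairwise, so the joint benchmark is a one-versus-one linear classifier.

Privacy is required on all datasets, as usual. A non-private method falls outside the theorem even if it has no explicit buffer. Repeated passes use fresh examples.

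**Conclusion.** Under subexponential LWE, the obstacle to private class-IL persists for every efficient training method, generative or discriminative, even on linearly separable features. Its worst-case size is an explicit function of the Mahalanobis margin. That function decays as $1/\gamma$, and a head built from LDA scores attains it.

## References

J. Alperin-Sheriff and C. Peikert. Circular and KDM security for identity-based encryption. *PKC*, 2012.

R. Beigel, N. Reingold, and D. Spielman. PP is closed under intersection. *JCSS*, 1995.

A. Blum, K. Ligett, and A. Roth. A learning theory approach to noninteractive database privacy. *JACM*, 2013.

G. Brown, M. Bun, V. Feldman, A. Smith, and K. Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? *STOC*, 2021.

X. Chen, C. Papadimitriou, and B. Peng. Memory bounds for continual learning. *FOCS*, 2022.

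A. Cheu and J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. *STOC*, 2021.

Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.

D. Dawson and D. Sankoff. An inequality for probabilities. *Proc. AMS*, 1967.

I. Diakonikolas, D. Kane, P. Manurangsi, and L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. *NeurIPS*, 2022.

C. Dwork, M. Naor, O. Reingold, G. Rothblum, and S. Vadhan. On the complexity of differentially private data release. *STOC*, 2009.

C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.

S. Farquhar and Y. Gal. Differentially private continual learning. arXiv:1902.06497, 2019.

S. Goldwasser, Y. Kalai, C. Peikert, and V. Vaikuntanathan. Robustness of the learning with errors assumption. *ICS*, 2010.

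S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM J. Comput.*, 2011.

M. Khademi Nori and I.-M. Kim. Task confusion and catastrophic forgetting in class-incremental learning. *NeurIPS*, 2024.

M. Khademi Nori and G. Wang. A Mahalanobis margin bound on task confusion in pretrained class-incremental learning. *NeurIPS*, 2026a. arXiv:2612.10430.

M. Khademi Nori and G. Wang. The structural bias of $\ell_2$-regularized cross-entropy heads in class-incremental learning. *NeurIPS*, 2026b. arXiv:2612.10452.

L. Kowalczyk, T. Malkin, J. Ullman, and D. Wichs. Hardness of non-interactive differential privacy from one-way functions. *CRYPTO*, 2018.

G. Lanckriet, L. El Ghaoui, C. Bhattacharyya, and M. Jordan. A robust minimax approach to classification. *JMLR*, 2002.

O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *JACM*, 2009.

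S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. *COLT*, 2023.

J. Ullman and S. Vadhan. PCPs and the hardness of generating private synthetic data. *TCC*, 2011.

P. Xu. Information required to preserve past learning. arXiv:2612.50215, 2026.

## A Proofs from Section 3

### A.1 Proof of Theorem 3.3(a)

**Step 1: Private reports.** To report a vector $v\in[-1,1]^K$, release a uniform index $i$ and a sign $\sigma$ with mean $v_i/3$. Both signs have conditional probability in $[1/3,2/3]$. The vector with entry $3K\sigma$ at position $i$ and zeros elsewhere is an unbiased estimate of $v$, of norm $3K$.

Each example will be used for at most one report. Changing one example then changes the probability of any transcript by a factor of at most $2$, even when reports are chosen adaptively. Everything computed from the transcript is $(1,0)$-private. Take $M=Nd^{10}$, and split each class into $N$ groups of $d^{10}$ examples.

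**Step 2: Pairwise classifiers.** Write $\bar h=(h,1)$ and $u(h)=\langle u,\bar h\rangle$. By regularity, the convex function

$$\mathbb E_k(1-u(h))_++\mathbb E_l(1+u(h))_+$$

vanishes somewhere in the ball $\|u\|\le2d$. One report from each class gives an unbiased subgradient of norm at most $6(d+1)$.

On a ball of radius $b$, averaged projected stochastic gradient descent with $m$ steps and unbiased subgradients of norm at most $G$ has expected excess loss at most $bG/\sqrt m$ [Shalev-Shwartz and Ben-David, 2014, Ch. 14]. With one group from each class, the expected loss is therefore $O(d^{-3})$. This bounds both error probabilities of the classifier $\operatorname{sign}u$.

Train every pair in this way. Predict the class that wins all its comparisons, or an arbitrary class if there is none. A union bound gives error $o(1)$. ∎

### A.2 Proof of Theorem 3.3(b)

**Step 1: Within-task candidates.** Apply §A.1 inside each task $t$. This gives a candidate $k_t(h)$ that is correct with probability $1-o(1)$ on inputs from task $t$. If $A_\gamma=T-1$, output a uniformly chosen candidate, which has accuracy $1/T-o(1)$. From now on assume $A_\gamma=4(N-C)/(4+\gamma)$.

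**Step 2: Cross-task scores.** For a cross pair define

$$J_{kl}(u)=\tfrac12\mathbb E_k(1-u(h))^2+\tfrac12\mathbb E_l(1+u(h))^2 .$$

Put $\Delta=\mu_k-\mu_l$ and $\bar\Sigma=(\Sigma_k+\Sigma_l)/2$. For $u(h)=\langle w,h-(\mu_k+\mu_l)/2\rangle$,

$$J_{kl}(u)=\big(1-\tfrac12\langle w,\Delta\rangle\big)^2+w^\top\bar\Sigma w .$$

The LDA direction $w=2\bar\Sigma^{-1}\Delta/(4+\gamma_{kl})$ gives $J_{kl}(u)=4/(4+\gamma_{kl})$. Since $w^\top\bar\Sigma w\le1$, we have $\|w\|\le\sqrt d$, and so $\|u\|\le2d$.

During the stage of class $k$, use a spare group of reports to estimate $\mathbb E_k\bar h\bar h^\top$. Project the estimate onto the positive semidefinite cone. The expected Frobenius error is $O(d^{-3})$.

Substituting these matrices gives a convex quadratic estimate of $J_{kl}$. Its maximum error on $\|u\|\le2d$ has expectation $O(1/d)$. Minimise it over that ball to accuracy $1/d$. We obtain scores with $u_{lk}=-u_{kl}$ and

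$$\mathbb E\,J_{kl}(u_{kl})\le\frac4{4+\gamma}+o(1).$$

Define $D_k(h)=\sum_l(1-u_{kl}(h))^2$, where $l$ ranges over classes outside the task of $k$. There are $N(N-C)/2$ cross pairs, and each contributes $2J_{kl}$ to $\sum_k\mathbb E_kD_k$. Averaging also over training,

$$\frac1N\sum_k\mathbb E_kD_k\le A_\gamma+o(1).\tag{3}$$

**Step 3: Choosing the task.** Let $j=\lfloor A_\gamma\rfloor+1$ and

$$g_k(h)=\frac{(2j-D_k(h))_+}{j(j+1)}\in[0,1].$$

Output candidate $k_t(h)$ with probability $g_{k_t(h)}(h)$, and assign any remaining probability arbitrarily.

We check that these probabilities sum to at most one. Suppose $m$ of them are positive. The corresponding candidates belong to distinct tasks, and $(1-u)^2+(1+u)^2\ge2$ for all $u$. Their values $D_k(h)$ therefore sum to at least $m(m-1)$. The total probability is at most

$$\frac{2jm-m(m-1)}{j(j+1)}=1-\frac{(m-j)(m-j-1)}{j(j+1)}\le1 .$$

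By Step 1 and (3), the accuracy is at least

$$\frac1N\sum_k\mathbb E_kg_k-o(1)\ge\frac{2j-A_\gamma}{j(j+1)}-o(1)=\Phi(A_\gamma)-o(1).\qquad∎$$

### A.3 Proof of Theorem 3.3(c)

**Step 1: An ambiguous base problem.** Fix $0<A<A_\gamma$ and put $j=\lfloor A\rfloor+1\le T-1$. Given class $k$, draw $J\in\{j,j+1\}$ with $\mathbb EJ=1+A$. Then draw a uniform set $V\ni k$ of $J$ classes from distinct tasks. Let $Q_k$ be the law of its indicator vector $\mathbf 1_V$.

A given set has the same probability under each of its members. The Bayes accuracy is therefore $\mathbb E[1/J]=\Phi(A)$. For a cross pair,

$$\mathbb P_k[l\in V]=a:=\frac A{N-C}<\frac4{4+\gamma}.\tag{4}$$

**Step 2: Regularity.** Take the laws $G_k$ from Theorem 4.4 and put $p=N+p_1$. Let $h^0$ be a draw from $Q_k\otimes G_k$, divided by $p$. Then $\|h^0\|\le1$.

Cross pairs are separated by the added coordinates. Pairs within a task are separated by $\mathbf 1[k\in V]-\mathbf 1[l\in V]$. Choose a power of two $\rho=d^{-o(1)}$, tending to zero, that is below all these margins.

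Let $\xi$ be independent and uniform on $\{\pm\rho/(2p)\}^p$, and set $h=(h^0+\xi)/2$. Then $\|h\|\le1$, all pairs have margin at least $\rho/4$, and $\Sigma_k\succeq\rho^2I/(16p^2)$. The instance is $d$-regular for large $d$.

**Step 3: Mahalanobis margin.** For a cross pair, use coordinates $k$ and $l$ of $h$ to form

$$f(h)=2p(h_k-h_l)=\mathbf 1[k\in V]-\mathbf 1[l\in V]+p(\xi_k-\xi_l).$$

Its class means are $\pm(1-a)$, and both class variances equal $a(1-a)+\rho^2/2$. By Cauchy–Schwarz, $\gamma_{kl}\ge\langle w,\Delta\rangle^2/(w^\top\bar\Sigma w)$ for every $w\neq0$. Hence

$$\gamma_{kl}\ge\frac{4(1-a)^2}{a(1-a)+\rho^2/2}\longrightarrow\frac{4(1-a)}a>\gamma,$$

where the last inequality is (4).

**Step 4: Accuracy.** Scaling each example and adding $\xi$ preserves both privacy and efficiency. Theorem 4.4 therefore bounds the average accuracy of $\mathcal L$ by $\Phi(A)+o(1)$. Some realisation has accuracy no larger than the average. Thus $\limsup_d\mathrm{Acc}_d(\mathcal L,\gamma)\le\Phi(A)$. Let $A\uparrow A_\gamma$. ∎

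## B Proofs from Section 4

Each elementary draw below can be simulated efficiently to statistical error $2^{-n}$. For the word conditioned on $E_1$, use rejection sampling. There are $d^{O(1)}$ draws and comparisons, so these errors are absorbed in $\mathrm{negl}$.

### B.1 Proof of Lemma 4.1

Given $(z,B)$, both laws can be sampled efficiently. By replacing one component at a time, it suffices to treat a single vector. Since $z_1=1$, we may subtract the shift $(\frac{q-1}2,0,\dots,0)$ from both laws. We must then compare $Bs+e$ with the law $N_z$ of a vector that is uniform subject to $\langle z,x\rangle=\langle z,e\rangle$. All arithmetic in this proof is modulo $q$.

Given an LWE challenge $(B',b')$, draw a uniform key $z$, a uniform vector $g$ with $\langle z,g\rangle=1$, and a uniform $t\in\mathbb Z_q$. Put

$$\Pi=I-gz^\top,\qquad B=\Pi B',\qquad x=\Pi b'+tg.$$

The map $\Pi$ is a projection onto $z^\perp$. Thus, given $z$, the matrix $B$ is uniform subject to $z^\top B=0$, and it is independent of $g$.

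If $b'$ is uniform, then $x$ is uniform given $(z,B)$. If $b'=B's+e$, then

$$x=Bs+e+(t-\langle z,e\rangle)g .$$

The event $t=\langle z,e\rangle$ has probability $1/q$ and is independent of $(z,B,s,e)$. On this event, $x=Bs+e$. Otherwise, the randomness of $g$ makes $x$ uniform on $\{\langle z,x\rangle=t\}$.

If we also drew $x$ uniformly from this hyperplane on the first event, then $x$ would have law $N_z$ on that event and would be exactly uniform overall. The conditional laws of $x$ for the two challenges therefore differ by

$$\tfrac1q\big(\mathrm{Law}(Bs+e)-N_z\big).$$

An efficient distinguisher for these two laws thus has advantage at most $q2^{-\lambda^\beta}=\mathrm{negl}$. ∎

### B.2 Proof of Lemma 4.2

**Step 1: Orthogonality.** Let $o_z$ be the density of $O_z$ with respect to $U$. It is at most $q^R$, and it depends only on the residues $\langle z,x^m\rangle\bmod q$.

Distinct keys are linearly independent over $\mathbb Z_q$, because both have first coordinate $1$ and $q$ is odd. Their residue vectors are therefore independent under $U$. So the functions $o_z-1$ are orthogonal in $L^2(U)$, with squared norms at most $q^R$. Bessel's inequality gives

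$$\sum_{z\in\mathcal Z}\langle o_z-1,f\rangle_U^2\le q^R\|f\|_{L^2(U)}^2\qquad\text{for every }f.\tag{5}$$

Orthogonality also gives

$$\mathrm{TV}(\mathbb E_zO_z,U)\le\|\mathbb E_zo_z-1\|_{L^2(U)}\le(q^R2^{1-n})^{1/2}\le2^{-n/4}.\tag{6}$$

**Step 2: Remaining uncertainty about the key.** Let $(z,B)$ be as in Lemma 4.1, and put $\mathcal Z_B=\{z\in\mathcal Z:z^\top B=0\}$. Every admissible pair has probability $2^{1-n}q^{-\lambda(n-1)}$. Hence $z$ is uniform on $\mathcal Z_B$ given $B$. Summing over the at most $q^{\lambda n}$ possible matrices,

$$\mathbb E\,|\mathcal Z_B|^{-1}\le q^{\lambda}2^{1-n}.\tag{7}$$

**Step 3: Isolating one example.** In experiment $i$, fill the blanks of examples before $i$ from $U$ and all other blanks from $O_z$. Experiments $1$ and $M'+1$ are the two cases of the lemma. Experiments $i$ and $i+1$ differ only at example $i$.

In both of these experiments, draw $B$ as in Lemma 4.1 and fill the blanks of examples *after* $i$ from $\Lambda_B$ instead of $O_z$. Everything else can be simulated efficiently from $z$. By Lemma 4.1, each output probability changes by $\mathrm{negl}$.

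In the modified experiments, condition on $B$, on $\mathsf{aux}$, on the template, and on all fillings except that of example $i$. These variables have the same joint law with $z$ in both experiments. They depend on $z$ only through $B$, so $z$ is still uniform on $\mathcal Z_B$.

If example $i$ has no blank, the two conditional experiments coincide. Otherwise, let $W_x$ be the law of $S$ when its blank contains $x$. The channel $x\mapsto W_x$ does not depend on $z$.

**Step 4: Using privacy.** Fix any word $x_0$. Put $\nu=W_{x_0}$ and

$$w_s(x)=\min\{W_x(s),\ e^\varepsilon\nu(s)\}.$$

Apply privacy to the event $\{s:W_x(s)>e^\varepsilon\nu(s)\}$. This gives $\sum_s(W_x(s)-w_s(x))\le\delta$ for every $x$. Consequently,

$$\mathrm{TV}\big(\mathbb E_{x\sim O_z}W_x,\ \mathbb E_{x\sim U}W_x\big)\le\delta+\sum_s|\langle o_z-1,w_s\rangle_U| .$$

Average over $z\in\mathcal Z_B$. By Cauchy–Schwarz, (5) and $0\le w_s\le e^\varepsilon\nu(s)$, the result is at most

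$$\delta+e^\varepsilon\big(q^R/|\mathcal Z_B|\big)^{1/2}.$$

This bounds the conditional distance between the joint laws of $(S,z)$. Now average over the conditioning. By Jensen's inequality, (7) and (2), the distance between the laws of $(S,\mathsf{aux},z)$ is at most

$$\delta+e^\varepsilon(q^{R+\lambda}2^{1-n})^{1/2}\le\delta+e^\varepsilon2^{-n/4}=\delta+\mathrm{negl}.$$

Sum over the $M'$ values of $i$. ∎

### B.3 Proof of Lemma 4.3

**Step 1: The central event is likely.** Under $U$, the integer $t=\langle z,x^m\rangle$ is a sum of $n$ independent symmetric uniform variables. Its law is symmetric and log-concave, hence unimodal. Its variance is at most $nq^2/12$, so $\mathbb P[|t|\le q\sqrt n]\ge11/12$.

This interval contains at most $3q\sqrt n$ integers, while $[-q/16,q/16]$ contains at least $q/16$. Unimodality gives

$$\mathbb P[|t|\le q/16]\ge\frac{11}{12\cdot48\sqrt n}\ge\frac1{60\sqrt n}.$$

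Therefore $U(E_z)\ge1-e^{-R/(60\sqrt n)}\ge1-1/n$.

**Step 2: A rational test.** Put $\kappa=\lceil\log_{4/3}R\rceil$ and $\tau_m=\langle z,x^m\rangle/q$. Define

$$g_m=\Big(\frac{1+16\tau_m^2}2\Big)^{\kappa},\qquad\varphi_z(x)=\Big(1+\sum_{m=1}^Rg_m^{-1}\Big)^{-1}\in[0,1].$$

On the support of $O_z$ we have $|\langle z,e\rangle|\le q/8$, so $|\tau_m|\ge\frac38-\frac1{2q}\ge\frac13$. Hence $g_m\ge(4/3)^\kappa\ge R$ for every $m$. On $E_z$, some $g_m$ is at most $(17/32)^\kappa\le1/R$. Thus, for large $d$,

$$\varphi_z\ge\tfrac12\ \text{ on the support of }O_z,\qquad\varphi_z\le\tfrac1R\le4^{-L-2}\ \text{ on }E_z.\tag{8}$$

**Step 3: Separating the roles.** For a chain, set $\varphi_i=\varphi_{z^{(i)}}(x_i)$ and $\varphi_{L+1}=1$. Define

$$F=\sum_{i=1}^{L+1}(-1)^i4^{-i}\varphi_i .$$

Consider a chain of role $y$. Its stopping index satisfies $i^*\equiv y\pmod2$, including when $i^*=L+1$, and $\varphi_{i^*}\ge1/2$. All terms with $i\equiv y$ contribute non-negatively to $(-1)^yF$. Every word with $i<i^*$ and $i\not\equiv y$ lies in $E_i$. By (8),

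$$(-1)^yF\ge4^{-i^*}\Big(\frac12-\frac4{15}\Big)-\frac{4^{-L-2}}3\ge4^{-L-3}.\tag{9}$$

Here $4/15=4^{-1}+4^{-3}+\cdots$ accounts for the later terms of opposite parity.

**Step 4: Clearing denominators.** Write $\varphi_z=K_z/H_z$, where

$$K_z=\prod_mg_m,\qquad H_z=K_z+\sum_m\prod_{m'\ne m}g_{m'}\ge2^{-\kappa R}.$$

Regard these as polynomials in the entries of $x/q$. They have degree at most $2\kappa R$, and their coefficient $\ell_1$-norms are at most $(R+1)(3n)^{2\kappa R}$.

The product $\widetilde F=F\prod_{i\le L}H_{z^{(i)}}(x_i)$ is then a polynomial of degree at most $D=2\kappa RL=O(\sqrt n\log^2n)$. Its coefficient norm is at most $(R+1)^L(3n)^D$. By (9), $(-1)^y\widetilde F\ge4^{-L-3}2^{-\kappa RL}$ on chains of role $y$.

Let $\psi$ list all monomials of degree at most $D$ in the $nRL$ scaled entries. There are at most $(nRL+1)^D$ of them, each with $O(D\log q)$ bits. The polynomial $\widetilde F$ is linear in $\psi$. The dimension and the inverse margin are both $e^{O(\sqrt n\log^3n)}=d^{o(1)}$. ∎

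### B.4 Proof of Theorem 4.4

**Step 1: Construction.** For every cross pair $k<l$, draw $L$ independent uniform keys. Each example contains one independently generated chain for every cross pair. The chain for $(k,l)$ has role $0$ in class $k$ and role $1$ in class $l$. In every other class it consists of $L$ uniform words.

Let $G_k$ be the law of the concatenated $\psi$-images in class $k$. Lemma 4.3 gives the first claim.

**Step 2: Truncated chains.** For $1\le j\le2r$, define a *level-$j$ chain* by performing the overwrite only when $i^*<j$. Deciding whether $i^*<j$, and finding its value in that case, involves only $E_1,\dots,E_j$. So the law of a level-$j$ chain depends only on the first $j$ keys.

In role $y$, the stopping index depends only on words and keys of parity opposite to $y$. The conditioning on $E_1$ also concerns the opposite parity. Two facts follow.

- A key $z^{(i)}$ with $i\equiv y$ is used only for the draw from $O_i$ when $i^*=i$.
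- Replacing that draw by a uniform word has the same effect in law as omitting the overwrite.

**Step 3: Replacing the training data.** Process the stages in chronological order. At the current stage, consider a cross pair with one class in the current task, and let $y$ be the role of that class. Let $j\le2r$ count the stages so far, including this one, that visit either task of the pair. We replace this class's chains for the pair, in this stage, by level-$j$ chains.

By induction, earlier stages use this pair only at levels below $j$. The incoming checkpoint is therefore independent of each of the pair's keys with index at least $j$, even given all other keys.

For each $i\ge j$ with $i\equiv y$, in turn, apply Lemma 4.2 with $z=z^{(i)}$ as follows.

- The side information is the incoming checkpoint together with all other keys.
- The template is the current dataset, with a blank wherever a word would be drawn from $O_i$.
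- The private map computes the features and runs the stage.
- The last step runs the remaining stages on their original laws, draws a test example, and reports whether the prediction is correct.

By Step 2 and the induction hypothesis, the side information and template are jointly independent of $z$. The last step knows all keys, so it is efficient. The lemma lets us fill the blanks uniformly, changing the accuracy by at most $CM\delta+\mathrm{negl}$.

After these applications, the chains have level $j$. Do this for every relevant pair and then move to the next stage. There are at most $rTN^2L$ applications in total, so the accuracy changes by $o(1)$.

**Step 4: The test example.** The test example still follows its original law. However, since $L=2r+1$, the modified training data no longer depend on the last key of any pair.

With probability at least $1-L/n$, each of $L$ uniform words lies in its central event. On this event the conditioning of $x_1$ is already satisfied, and no overwrite occurs before position $L$. For any fixed keys, a test chain is therefore within total variation $L/n$ of either $U^{L}$ or $U^{L-1}\otimes O_L$, according to its role.

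Now average over the last keys. They are mutually independent and independent of the final checkpoint. By (6), replacing all test chains by uniform words changes the joint law of checkpoint, label and test input by at most

$$N\big(L/n+2^{-n/4}\big)=o(1).$$

After this replacement, the checkpoint and the test chains are independent of the label and its draw from $Q_k$. No predictor can then exceed the Bayes accuracy $a^\star$. ∎

### B.5 Proof of Corollary 4.5

Take $M$ independent words, either all from $O_z$ or all from $U$. Represent each word by its monomials of degree at most $2\kappa R$, as in §B.3. The condition $2K_z-H_z\ge0$, equivalently $\varphi_z\ge1/2$, defines a halfspace in dimension $d^{o(1)}$. It is efficiently computable from $z$.

By (8), this halfspace contains every planted word and no word of $E_z$. By Lemma 4.3 and Markov's inequality, it contains at most a tenth of the uniform words with probability $1-o(1)$. Thresholding the evaluator's answer at $1/2$ would therefore distinguish the two cases with advantage at least $1/3-o(1)$. This contradicts Lemma 4.2. ∎
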